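\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{babel,parskip,mathtools,amsmath,amsthm,amssymb,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{algo}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Reduction of a Ferromagnetic Multi-Group Curie-Weiss Model to a Small Population, and Approximate Maximum Likelihood at Polylogarithmic Cost in the Population Size}
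\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the Curie-Weiss model with $M$ interacting groups of arbitrary sizes and arbitrary non-negative couplings. We reduce it, up to an error $\eps$, to an explicit model of the same kind with $O(M^5/\eps^2)$ voters per group. The logarithms of the two partition functions differ by an explicit term up to $\eps$. A sample of the small model, together with Gaussian noise and $M$ binomial draws, yields the voting margins of the large model up to $\eps$ in total variation. The implied constant is absolute, so one formula covers the high temperature regime, the low temperature regime, and every critical window. As a consequence, there are randomised algorithms which approximate the partition function, sample the margins, and maximise the log-likelihood per observation over a box of non-negative couplings, each up to $\eps$. Their running time is polynomial in $M$, $1/\eps$, the number of digits of the data, and the \emph{logarithm} of the population size. We also prove a reduction for populations without groups: an Ising model whose coupling matrix has non-negative entries and is positive semi-definite of rank $M$ can be generated, up to $\eps$, from a ferromagnet with $O(M^{11}/\eps^2)$ spins. We apply the sampler to the choice of weights in two-tier voting systems.
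\end{abstract}

\textbf{MSC 2020}: 82B20, 62F10, 68W25, 60F05, 91B12

\textbf{Keywords}: Curie-Weiss model, Interacting groups, Partition function, Uniform approximation, Approximate counting, Maximum likelihood estimator, Two-tier voting systems

\section{Introduction}

In a model of ferromagnetism, spins with values in $\{-1,1\}$ are rewarded for agreeing with one another. The Curie-Weiss model gives the same reward to every pair of spins. It has a phase transition, and the sum of $N$ spins is of order $\sqrt N$ above the critical temperature, of order $N^{3/4}$ at it, and of order $N$ below it \cite{EN,FV}.

If the spins are read as votes, the couplings measure social influence. It is then natural to divide the population into $M$ groups and to let the coupling between two voters depend on their groups \cite{CG}. Limit theorems for this multi-group model can be found in \cite{KLSS,KT1}, and in \cite{JLL} for a growing number of groups arranged in a cycle. These theorems are stated regime by regime.

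The reconstruction of the couplings from observed votes was studied in \cite{FVC} and, by maximum likelihood, in \cite{BMST}. The likelihood contains the partition function, whose cost grows with the population. Ballesteros, Naumkin, and Toth \cite{BNT} avoid this cost for non-interacting groups by replacing a moment of the model with its large population limit. Their estimator is biased for a finite population and is undefined near the critical point. A sequel \cite{BFGT} treats two interacting groups. It estimates the couplings at high temperature, and the limiting magnetisations at low temperature.

This leads to the question we address. Is there an approximation which removes the population size from the cost, and which is valid for any number of interacting groups and in all regimes at once? The available methods each miss a part of this. Summing over the group margins takes up to $(N/M+1)^M$ terms, and the algorithm of \cite{KLR} for interactions of rank $M$ also has $M$ in the exponent of $N$. The algorithm of Jerrum and Sinclair \cite{JS} applies to every ferromagnet, but it is polynomial in $N$, and hence exponential in the number of digits of the group sizes. The recent sparsification in \cite{FGZ} reduces the number of edges when the coupling per edge is a constant, which is not the case in mean-field models. Laplace's method has to cope with up to $2^M$ relevant minima, any of which may be degenerate or almost degenerate.

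We answer the question affirmatively for non-negative couplings. The approximating object is a second Curie-Weiss model, with the same number of groups but few voters in each.

The main results of the article are Theorems \ref{thm:red}, \ref{thm:alg}, \ref{thm:est}, and \ref{thm:rank}. Theorem \ref{thm:red} states that keeping $L$ voters per group causes an error of at most $CM^{5/2}/\sqrt L$, where $C$ is an absolute constant. Theorem \ref{thm:alg} deduces that the partition function can be approximated, and the margins sampled, in time polynomial in $M$ and $\ln N$. To our knowledge, no algorithm with this running time was known. Theorem \ref{thm:est} gives an estimator with a similar cost. For every fixed population with at least two voters per group, it is consistent, and it is asymptotically efficient in the interior of the parameter box. Theorem \ref{thm:rank} shows that the groups are not essential: for a positive semi-definite ferromagnetic interaction, the number of voters one has to keep is polynomial in the rank. Our constants and exponents are large, and we make no claim about practical running times.

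The central step is a concentration inequality which holds uniformly in the couplings and the group sizes (Proposition \ref{prop:conc}). Several other ingredients have a history. Simon and Griffiths \cite{SG} showed that a large, nearly critical Curie-Weiss block behaves like a $\varphi^4$ spin. We use a quantitative form of this fact which extends to the ordered regime. Surrogates of a different kind for a single group appear in \cite{BBE}. We exchange the groups one at a time, as in Lindeberg's method (see \cite{Ch}). The quadratic tangent bound for $\ln\cosh$ is that of \cite{JJ}, and obtaining convexity by passing to squares is a classical device (see, e.g., \cite{BBL}). Approximate counting and the ellipsoid method were combined to fit exponential families in \cite{SV}. Leverage scores and Carath\'eodory's theorem, which enter Theorem \ref{thm:rank}, are standard tools for compressing least squares problems (see, e.g., \cite{MJF}).

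Section \ref{sec:model} defines the model. Section \ref{sec:results} constructs the reduced model and states the main results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:weights} concerns two-tier voting systems. The Appendix lists the auxiliary results we rely on.

\section{The Curie-Weiss Model}\label{sec:model}

We write $\IN_m\coloneqq\{1,\ldots,m\}$. Group $\la\in\IN_M$ has $N_\la\in\IN$ voters. We set $\bN\coloneqq(N_1,\ldots,N_M)$ and $N\coloneqq N_1+\cdots+N_M$. The votes are $X_{\la i}\in\{-1,1\}$, and the vector of group voting margins is
\[
S\coloneqq(S_1,\ldots,S_M)^\top,\qquad S_\la\coloneqq\sum_{i=1}^{N_\la}X_{\la i}.
\]

\begin{defn}\label{def:CWM}
A \emph{coupling matrix} is a symmetric matrix $K\in\IR^{M\times M}$ with non-negative entries. The \emph{Curie-Weiss model} assigns to a configuration $x\in\{-1,1\}^N$ with margins $s$ the probability
\[
\IP_{K,\bN}(X=x)\coloneqq 2^{-N}Z_{K,\bN}^{-1}\exp\left(\tfrac12 s^\top Ks\right).
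\]
The normalising constant $Z_{K,\bN}$ is the \emph{partition function}.
\end{defn}

The customary scaling is $K_{\la\mu}=J_{\la\mu}/\sqrt{N_\la N_\mu}$, and the model of \cite{BNT} is $K=\diag(\beta_\la/N_\la)$. We assume neither a scaling nor positive definiteness. If all $N_\la=1$, we obtain an arbitrary ferromagnetic Ising model on $M$ spins. Non-negative external fields are covered by adding a group of one voter and conditioning on its vote being $1$. Two camps with non-negative couplings inside each camp and non-positive couplings between them are covered by reversing the votes of one camp.

\begin{notation}
$C$ denotes positive absolute constants, which may differ between occurrences. $\TV$ is the total variation distance, with values in $[0,1]$, and $|\nu|$ is the total mass of a measure $\nu$. The normal distribution $\cN(m,\Sigma)$ may be degenerate. The symbol $\le$ between vectors is meant entrywise, and $\preceq$ is the positive semi-definite order. For rational $K$, the \emph{input length} $\ell$ is the total number of binary digits of $K$ and $\bN$. The group sizes contribute $O(M\ln(2N))$ to $\ell$.
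\end{notation}

\section{Approximation of a Large Population by a Small One}\label{sec:results}

\subsection{The Reduced Model}

We start from an approximate solution of the Curie-Weiss equations.

\begin{defn}\label{def:wp}
For $\theta\in(0,\infty)^M$, set $r_\la\coloneqq N_\la\tanh\theta_\la$ and $h\coloneqq\theta-Kr$. We call $\theta$ a \emph{working point} if
\[
0\le r_\la h_\la\le 2,\qquad\la\in\IN_M.
\]
\end{defn}

\begin{rem}
Let $M=1$, $K=\beta/N$, and $rh=1$. As $N\to\infty$, $r^2$ is asymptotically equal to $N/(1-\beta)$ if $\beta<1$, to $\sqrt3N^{3/2}$ if $\beta=1$, and to $m(\beta)^2N^2$ if $\beta>1$, where $m(\beta)>0$ solves $m=\tanh(\beta m)$. Thus the working point joins the two approximations used in \cite{BNT}.
\end{rem}

The function
\begin{equation}\label{eq:psi}
\psi(x)\coloneqq x\tanh x-\frac{x^2}{\cosh^2x}=x\tanh x\cdot\left(1-\frac{2x}{\sinh 2x}\right)
\end{equation}
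is an increasing bijection of $(0,\infty)$, since both factors on the right are positive and increasing. We shrink each group while keeping $N_\la\psi(\theta_\la)$ fixed.

\begin{defn}\label{def:red}
Let $\theta$ be a working point and $L\in\IN$. Set $L_\la\coloneqq\min\{N_\la,L\}$, and define $\rho_\la\ge1$, $v_\la$, and $c_\la$ by
\begin{align*}
N_\la\psi(\theta_\la)&=L_\la\psi(\rho_\la\theta_\la),\\
N_\la\tanh\theta_\la&=L_\la\rho_\la\tanh(\rho_\la\theta_\la)+v_\la\theta_\la,\\
N_\la\ln\cosh\theta_\la&=L_\la\ln\cosh(\rho_\la\theta_\la)+\tfrac12v_\la\theta_\la^2+c_\la.
\end{align*}
Let $R\coloneqq\diag(\rho_\la)$ and $V\coloneqq\diag(v_\la)$. The \emph{reduced model} is the Curie-Weiss model with group sizes $\bL\coloneqq(L_1,\ldots,L_M)$ and couplings
\[
K'\coloneqq RK(I-VK)^{-1}R.
\]
\end{defn}

The following procedure lifts a vote of the small population to the large one.

\begin{algo}\label{alg:lift}
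\leavevmode
\begin{enumerate}
\item Draw the margins $S'$ of the reduced model.
\item Draw $s\sim\cN\big((I-VK)^{-1}RS',\,(I-VK)^{-1}V\big)$.
\item For $\la=1,\ldots,M$ in turn, \emph{update} group $\la$: draw $t\sim\cN((Ks)_\la,K_{\la\la})$, and overwrite $s_\la$ with the sum of $N_\la$ independent votes of mean $\tanh t$.
\item Return $s$.
\end{enumerate}
\end{algo}

\subsection{Main Results of the Article}

\begin{prop}\label{prop:wp}
Let $K$ be a coupling matrix and $\bN\in\IN^M$.
\begin{enumerate}
\item A working point exists. If $K$ is rational, one can be computed in time polynomial in $\ell$.
\item For every working point and every $L$, we have $v_\la\ge0$, the spectral radius of $VK$ is at most $1-1/N$, and $K'$ is a coupling matrix.
\end{enumerate}
\end{prop}

So the reduced model is well defined and again ferromagnetic.

\begin{thm}\label{thm:red}
There is an absolute constant $C_0$ with the following property. Let $K$ be any coupling matrix, $\bN\in\IN^M$, and $\theta$ any working point. Let $L\in\IN$ satisfy $\delta\coloneqq C_0M^{5/2}/\sqrt L\le1$. Then:
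\begin{enumerate}
\item $\displaystyle\Big|\ln Z_{K,\bN}-\Big(\ln Z_{K',\bL}-\tfrac12\ln\det(I-VK)+\sum_{\la=1}^Mc_\la\Big)\Big|\le\delta.$
\item The law of the output of Algorithm \ref{alg:lift} is within total variation distance $\delta$ of the law of $S$ under $\IP_{K,\bN}$.
\end{enumerate}
\end{thm}

Given $S$, the configuration is uniformly distributed. Statement 2 therefore describes the entire measure $\IP_{K,\bN}$.

\begin{thm}\label{thm:alg}
There are randomised algorithms which, given a rational coupling matrix $K$, group sizes $\bN$ in binary, and $\eps\in(0,1/2]$,
\begin{enumerate}
\item compute $\ln Z_{K,\bN}$ up to an additive error $\eps$, with probability at least $3/4$, in time polynomial in $\ell$ and $1/\eps$;
\item sample $S$ under $\IP_{K,\bN}$ up to total variation distance $\eps$, in time polynomial in $\ell$ and $\ln(1/\eps)$.
\end{enumerate}
\end{thm}

Some sign condition is needed here. For couplings of arbitrary signs, statement 1 fails already for $N_\la=1$, unless $\mathrm{NP}=\mathrm{RP}$ \cite{JS}.

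We turn to estimation. Fix $B\in\IN$ and a set of $p\ge1$ free entries on or above the diagonal. Let $\Theta$ be the set of coupling matrices whose free entries lie in $[0,B]$ and whose other entries on or above the diagonal vanish. We identify $\Theta$ with $[0,B]^p$. For $n$ observations with margins $s^{(1)},\ldots,s^{(n)}$, set
\[
T\coloneqq\frac1n\sum_{j=1}^ns^{(j)}s^{(j)\top},\qquad f(K)\coloneqq\ln Z_{K,\bN}-\tfrac12\langle K,T\rangle,
\]
where $\langle K,T\rangle=\operatorname{tr}(KT)$. Up to a constant, $-f$ is the log-likelihood per observation.

\begin{thm}\label{thm:est}
\leavevmode
\begin{enumerate}
\item Given $T$ and $\eps,\eta\in(0,1]$, a randomised algorithm finds $\hat K\in\Theta$ such that $f(\hat K)\le\min_\Theta f+\eps$ with probability at least $1-\eta$. Its running time is polynomial in $M$, $\ln N$, $\ln B$, $\ln n$, $1/\eps$, and $\ln(1/\eta)$.
\item Let the observations be i.i.d.\ from $\IP_{K,\bN}$ with $K\in\Theta$, and let $\eps=n^{-2}$. With probability at least $1-2\eta$,
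\[
\TV\big(\IP_{\hat K,\bN},\IP_{K,\bN}\big)\le C\sqrt{\frac{p\ln(2nNB)+\ln(1/\eta)}{n}}.
\]
\item In addition, let $\eta=1/n$ and $N_\la\ge2$ for all $\la$. For fixed $\bN$ and $n\to\infty$, we have $\hat K\to K$ in probability. If $K$ lies in the interior of $\Theta$, then $\sqrt n(\hat K-K)$ converges in distribution to the centred normal law whose covariance is the inverse Fisher information.
\end{enumerate}
\end{thm}

No neighbourhood of a critical point is excluded, and the limit is the true parameter for each finite population.

In the last result, no two voters need to be alike.

\begin{defn}
A \emph{ferromagnetic family} is a list $b=(b_1,\ldots,b_N)$ of vectors in $\IR^M$ with $\langle b_i,b_j\rangle\ge0$ for all $i,j$. It defines the probability measure $\IP_b(x)\propto\exp(\frac12|\sum_ix_ib_i|^2)$ on $\{-1,1\}^N$. Its \emph{de Finetti measure} $\varphi_b$ is the probability measure on $\IR^M$ with density proportional to
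\[
e^{-|g|^2/2}\prod_{i=1}^N\cosh\langle b_i,g\rangle.
\]
\end{defn}

The measures $\IP_b$ are the zero-field Ising models whose interaction matrix has non-negative entries and is positive semi-definite of rank at most $M$. Let $X\sim\IP_b$ and let $G\sim\cN(0,I)$ be independent of $X$. Completing the square shows that $g=\sum_iX_ib_i+G$ has law $\varphi_b$, and that given $g$ the votes are independent with means $\tanh\langle b_i,g\rangle$.

\begin{thm}\label{thm:rank}
For every ferromagnetic family $b$ in $\IR^M$ and every $\eps\in(0,1/2]$, there are a ferromagnetic family $b'$ in $\IR^M$ with at most $CM^{11}/\eps^2$ members and a positive definite matrix $\Gamma$ such that the image of $\varphi_{b'}$ under $\Gamma$ is within total variation distance $\eps$ of $\varphi_b$.

In particular, let $X'\sim\IP_{b'}$ and $g=\Gamma(\sum_jX_j'b_j'+G)$. Then $N$ conditionally independent votes with means $\tanh\langle b_i,g\rangle$ have a law within $\eps$ of $\IP_b$.
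\end{thm}

\section{Proofs of Proposition \ref{prop:wp} and Theorems \ref{thm:red}, \ref{thm:alg}, \ref{thm:est}, and \ref{thm:rank}}\label{sec:proofs}

\subsection{Quartic Approximation of a Single Group}

We use the product formula $\cosh t=\prod_{j\ge1}(1+t^2/z_j)$, where $z_j\coloneqq\pi^2(j-\frac12)^2$. For a scalar $\theta\ge0$, set
\[
w(\theta)\coloneqq\sum_{j\ge1}\frac{2}{z_j+\theta^2},\qquad a(\theta)\coloneqq\Big(\sum_{j\ge1}\frac{1}{(z_j+\theta^2)^2}\Big)^{1/2}.
\]
Differentiating the logarithm of the product gives $\theta w(\theta)=\tanh\theta$ and $w(0)=1$. Differentiating $w$ then gives $\psi(\theta)=4\theta^4a(\theta)^2$. Define
\[
d_\theta(t)\coloneqq\ln\cosh\theta+\tfrac12w(\theta)(t^2-\theta^2)-\ln\cosh t,\qquad q_\theta(t)\coloneqq a(\theta)^2(t^2-\theta^2)^2.
\]

\begin{lem}\label{lem:dq}
For all $\theta\ge0$ and $t\in\IR$, the numbers $d=d_\theta(t)$ and $q=q_\theta(t)$ satisfy
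\[
\frac{q}{2(1+\sqrt q)}\le d\le2q,\qquad d\ge\tfrac12a(\theta)^2\theta^2(|t|-\theta)^2,\qquad\big|d-\tfrac12q\big|\le3q^{3/2}.
\]
\end{lem}

\begin{proof}
We may assume $t\ge0$. With $x_j\coloneqq(t^2-\theta^2)/(z_j+\theta^2)>-1$, we have $q=\sum_jx_j^2$ and
\[
d=\sum_j\big(x_j-\ln(1+x_j)\big)=\sum_jx_j^2\int_0^1\frac{y\,\dd y}{1+yx_j}\ge\sum_j\frac{x_j^2}{2\max\{1,1+x_j\}}.
\]
The maximum is at most $1+\sqrt q$. If $\theta>0$, it is also at most $(t+\theta)^2/\theta^2$. This proves both lower bounds.

If $t\ge\theta$, then all $x_j\ge0$, so $d\le q/2$. On $[0,\theta]$, we have $d_\theta''\le w(\theta)-\cosh^{-2}\theta=4\theta^2a(\theta)^2$. Since $d_\theta(\theta)=d_\theta'(\theta)=0$, it follows for $t<\theta$ that $d\le2\theta^2a(\theta)^2(t-\theta)^2\le2q$.

If $q\le1/4$, then all $|x_j|\le1/2$, and the logarithmic series gives $|d-q/2|\le\sum_j|x_j|^3\le q^{3/2}$. Otherwise, $|d-q/2|\le3q/2\le3q^{3/2}$.
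\end{proof}

\begin{lem}\label{lem:shrink}
Let $\theta\ge0$, and let $n\ge l>0$ be real numbers. There is a unique $\rho\ge1$ with $l\rho^4a(\rho\theta)^2=na(\theta)^2$. It satisfies
\[
l\,q_{\rho\theta}(\rho t)=n\,q_\theta(t)\quad\text{for all }t\in\IR,\qquad v\coloneqq nw(\theta)-l\rho^2w(\rho\theta)\ge0.
\]
\end{lem}

\begin{proof}
The identity for $q$ restates the equation for $\rho$. If $\theta=0$, then $\rho^4=n/l$ and $v=n-\sqrt{nl}\ge0$. If $\theta>0$, the equation reads $l\psi(\rho\theta)=n\psi(\theta)$ and has a unique solution $\rho\ge1$. As the second factor in \eqref{eq:psi} is increasing, $l\rho\theta\tanh(\rho\theta)\le n\theta\tanh\theta$, which says $v\ge0$.
\end{proof}

For $(n,l,\theta)=(N_\la,L_\la,\theta_\la)$, these are the numbers $\rho_\la$ and $v_\la$ of Definition \ref{def:red}.

\subsection{Proof of Proposition \ref{prop:wp}}

\begin{lem}\label{lem:eta}
For every $\eta>0$, there is a $\theta\in(0,\infty)^M$ with $r_\la h_\la=\eta$ for all $\la$.
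\end{lem}

\begin{proof}
Let $\mathcal H(m)\coloneqq\int_0^m\operatorname{artanh}x\,\dd x=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)}$. For $y\in(0,1]^M$, set
\[
\Psi(y)\coloneqq\sum_\la N_\la\mathcal H(\sqrt{y_\la})-\frac12\sum_{\la,\mu}K_{\la\mu}N_\la N_\mu\sqrt{y_\la y_\mu}-\frac\eta2\sum_\la\ln y_\la.
\]
The power series has positive coefficients, the geometric mean is concave, and $K_{\la\mu}\ge0$. Hence $\Psi$ is strongly convex with modulus $\eta/2$. It tends to $\infty$ as $y_\la\to0$, and $\partial\Psi/\partial y_\la\to\infty$ as $y_\la\to1$. So it has a minimiser in $(0,1)^M$. With $\theta_\la=\operatorname{artanh}\sqrt{y_\la}$, the first order conditions are $r_\la h_\la=\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wp}]
1. Take $\eta=1$ in Lemma \ref{lem:eta}. Then $N_\la\theta_\la^2\ge r_\la\theta_\la\ge1$, so $y_\la\ge\tanh^2(N_\la^{-1/2})\ge1/(2N_\la)$ and $r_\la\ge1/2$. We minimise $\Psi$ over $[1/(2N),1]^M$ using Theorem \ref{thm:ell}. By strong convexity, this gives any prescribed number of binary places of $y$ in polynomial time. The same then holds for $r$, and for $\theta_\la=(Kr)_\la+1/r_\la$. On the unit ball around this point, the maps $\theta\mapsto r_\la h_\la$ have Lipschitz constants at most $2^{\mathrm{poly}(\ell)}$. A positive approximation with polynomially many digits is therefore a working point.

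2. From now on, let
\[
w_\la\coloneqq N_\la w(\theta_\la)=r_\la/\theta_\la,\qquad W\coloneqq\diag(w_\la).
\]
The matrix $KW$ has non-negative entries, and $KW\theta=Kr\le\theta$ for the positive vector $\theta$. Its spectral radius is thus at most $1$, that is,
\begin{equation}\label{eq:spec}
-I\preceq W^{1/2}KW^{1/2}\preceq I.
\end{equation}
Lemma \ref{lem:shrink} gives $v_\la\ge0$, and $\rho_\la\ge1$ gives $v_\la\le(1-L_\la/N_\la)w_\la$. So $\|V^{1/2}KV^{1/2}\|\le1-1/N$. Finally, $K'=\sum_{j\ge0}RK(VK)^jR$ is symmetric with non-negative entries.
\end{proof}

\subsection{A Uniform Concentration Inequality}

Fix a working point and $L$. Let $\pi_\la$ be the law of a sum of $N_\la$ independent fair signs. Let $\tilde\pi_\la$ be $e^{c_\la}$ times the law of $\rho_\la\zeta+\sqrt{v_\la}G$, where $\zeta$ is a sum of $L_\la$ independent fair signs and $G$ is an independent standard normal variable. The logarithms of their Laplace transforms are
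\[
\Lambda_\la(t)\coloneqq N_\la\ln\cosh t,\qquad\tilde\Lambda_\la(t)\coloneqq c_\la+\tfrac12v_\la t^2+L_\la\ln\cosh(\rho_\la t).
\]
For $j=0,\ldots,M$, we define the \emph{hybrid measure}
\[
\nu_j(\dd s)\coloneqq e^{s^\top Ks/2}\prod_{\la\le j}\pi_\la(\dd s_\la)\prod_{\la>j}\tilde\pi_\la(\dd s_\la).
\]
Then $|\nu_M|=Z_{K,\bN}$, and $\nu_M/|\nu_M|$ is the law of $S$. By Lemma \ref{lem:gauss},
\begin{equation}\label{eq:nu0}
|\nu_0|=e^{\sum_\la c_\la}\det(I-VK)^{-1/2}Z_{K',\bL},
\end{equation}
and $\nu_0/|\nu_0|$ is the law of $s$ after step 2 of Algorithm \ref{alg:lift}.

Given $s$, we call a variable $t\sim\cN((Ks)_\la,K_{\la\la})$ the \emph{field of group $\la$}. We write $s_{-\la}$ for $s$ without its coordinate $\la$.

\begin{lem}\label{lem:field}
Let $\nu(\dd s)=e^{s^\top Ks/2}\prod_\mu\pi^*_\mu(\dd s_\mu)$ for finite measures $\pi^*_\mu$ on $\IR$. The joint measure of $s$ and the field of group $\la$ has the form
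\[
\kappa(\dd s_{-\la},\dd t)\;e^{ts_\la}\pi^*_\la(\dd s_\la),
\]
where the measure $\kappa$ does not depend on $\pi^*_\la$. In particular, $|\nu|$ does not decrease if $\pi^*_\la$ is replaced by a measure with a pointwise larger Laplace transform.
\end{lem}

\begin{proof}
With $y\coloneqq\sum_{\mu\ne\la}K_{\la\mu}s_\mu$, we have
\[
e^{ys_\la+K_{\la\la}s_\la^2/2}\,\cN(y+K_{\la\la}s_\la,K_{\la\la})(\dd t)=e^{ts_\la}\,\cN(y,K_{\la\la})(\dd t).\qedhere
\]
\end{proof}

Set $D_\la(t)\coloneqq N_\la d_{\theta_\la}(t)$ and $\tilde D_\la(t)\coloneqq L_\la d_{\rho_\la\theta_\la}(\rho_\la t)$. When a hybrid measure is fixed, $\pi_\la^*$, $\Lambda^*_\la$, and $D^*_\la$ denote the versions, with or without tilde, that belong to it. Definition \ref{def:red} gives, for either version,
\begin{equation}\label{eq:tangent}
\Lambda^*_\la(t)=\Lambda_\la(\theta_\la)+\tfrac12w_\la(t^2-\theta_\la^2)-D^*_\la(t).
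\end{equation}
By Lemma \ref{lem:shrink}, the two versions also share the quartic polynomial
\[
Q_\la(t)\coloneqq N_\la q_{\theta_\la}(t)=L_\la q_{\rho_\la\theta_\la}(\rho_\la t)=\alpha_\la^2(t^2-\theta_\la^2)^2,\qquad\alpha_\la\coloneqq\sqrt{N_\la}\,a(\theta_\la).
\]

\begin{prop}\label{prop:conc}
Each hybrid measure $\nu$ is finite. Under $\nu/|\nu|$, the field $t$ of any group $\la$ satisfies
\[
\IE\exp\big(\tfrac12D^*_\la(t)\big)\le e^{83M}.
\]
\end{prop}

\begin{proof}
We bound $|\nu|\,\IE\exp(D^*_\la(t)/2)$ from above and $|\nu|$ from below by the same Gaussian determinant. This determinant absorbs all dependence on $K$ and $\bN$.

\emph{Step 1: one group.} We omit the group index in this step. Set
\[
k\coloneqq\tfrac12\max\{\alpha,\alpha^2\theta^2\},\qquad u\coloneqq w-k.
\]
The series for $w(\cdot)$ and $a(\cdot)$ show $\alpha\le w/2$ and $\alpha^2\theta^2\le w/2$. Hence $0<u<w$. Lemma \ref{lem:dq} gives $D^*\ge\frac12\alpha^2\theta^2(|t|-\theta)^2$, and also
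\[
D^*\ge\frac{Q}{2(1+\sqrt Q)}\ge\frac{\sqrt Q-1}{2}\ge\frac{\alpha(|t|-\theta)^2-1}{2}.
\]
Therefore,
\begin{equation}\label{eq:Dlow}
D^*(t)\ge k(|t|-\theta)^2-\tfrac12.
\end{equation}
Since $\Lambda^*$ is convex, \eqref{eq:tangent} implies $D^{*\prime\prime}\le w$. Together with $D^*\ge0$ and $D^*(\theta)=0$, this yields
\begin{equation}\label{eq:smooth}
(D^{*\prime})^2\le2wD^*,\qquad D^*(\theta+\tau)\le\tfrac12w\tau^2.
\end{equation}
Now let $\tau\sim\cN(0,\sigma^2)$ with $\sigma^2\le1/k$. We claim
\begin{equation}\label{eq:three}
\IE D^*(\theta+\tau)\le40,\qquad\IE\Lambda^{*\prime\prime}(\theta+\tau)\le\tfrac32w,\qquad\IE\Lambda^{*\prime}(\theta+\tau)\le r.
\end{equation}
The first bound follows from $D^*\le2Q$ and $\IE Q(\theta+\tau)=4\alpha^2\theta^2\sigma^2+3\alpha^2\sigma^4\le20$. For the second, $\Lambda^{*\prime\prime}=w-D^{*\prime\prime}$, and Gaussian integration by parts together with \eqref{eq:smooth} gives
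\[
\IE D^{*\prime\prime}(\theta+\tau)=\sigma^{-4}\,\IE\big[(\tau^2-\sigma^2)D^*(\theta+\tau)\big]\ge-\sigma^{-2}\,\IE D^*(\theta+\tau)\ge-\tfrac12w.
\]
If $\sigma=0$, we use $D^{*\prime\prime}(\theta)\ge0$ instead. For the third, $\Lambda^{*\prime\prime}$ is even and non-increasing on $[0,\infty)$, so
\[
\Lambda^{*\prime}(\theta+\tau)+\Lambda^{*\prime}(\theta-\tau)=\int_{\tau-\theta}^{\tau+\theta}\Lambda^{*\prime\prime}\le\int_{-\theta}^{\theta}\Lambda^{*\prime\prime}=2r.
\]

We restore the index and set
\[
U\coloneqq\diag(u_\mu),\qquad F\coloneqq\sum_\mu\big(\Lambda_\mu(\theta_\mu)-\theta_\mu r_\mu\big)+\tfrac12r^\top Kr.
\]
By \eqref{eq:spec}, $UK$ has spectral radius less than $1$. For $s=r+\xi$, we have
\begin{equation}\label{eq:shift}
\tfrac12s^\top Ks+\sum_\mu\big(\Lambda_\mu(\theta_\mu)-\theta_\mu s_\mu\big)=F-h^\top\xi+\tfrac12\xi^\top K\xi.
\end{equation}

\emph{Step 2: the upper bound.} Let $\gamma_\mu(\dd x)\coloneqq e^{\Lambda_\mu(\theta_\mu)-\theta_\mu x}\cN(r_\mu,u_\mu)(\dd x)$. This is a multiple of $\cN(k_\mu\theta_\mu,u_\mu)$, and the logarithm of its Laplace transform is
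\[
\Phi_\mu(t)=\Lambda_\mu(\theta_\mu)+\tfrac12w_\mu(t^2-\theta_\mu^2)-\tfrac12k_\mu(t-\theta_\mu)^2.
\]
By \eqref{eq:tangent} and \eqref{eq:Dlow},
\[
e^{\Lambda^*_\mu(t)}\le e^{\Lambda^*_\mu(t)+D^*_\mu(t)/2}\le e^{1/4}\big(e^{\Phi_\mu(t)}+e^{\Phi_\mu(-t)}\big).
\]
The right hand side is the Laplace transform of $e^{1/4}(\gamma_\mu+\check\gamma_\mu)$, where $\check\gamma_\mu$ is the reflection of $\gamma_\mu$. We apply Lemma \ref{lem:field} first to group $\la$, and then to each other group in turn. With $\nu$ extended by the field $t$, we obtain
\[
\int e^{D^*_\la(t)/2}\,\dd\nu\le e^{M/4}\int e^{s^\top Ks/2}\prod_\mu(\gamma_\mu+\check\gamma_\mu)(\dd s_\mu).
\]
Expanding the product gives $2^M$ Gaussian integrals, which differ only in the signs of the means $\pm k_\mu\theta_\mu$. The matrix $K(I-UK)^{-1}$ has non-negative entries. By Lemma \ref{lem:gauss}, the integral with all signs positive is therefore the largest. By \eqref{eq:shift} and the same lemma, it equals
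\[
e^F\det(I-UK)^{-1/2}\exp\big(\tfrac12h^\top(U^{-1}-K)^{-1}h\big).
\]
We have $(U^{-1}-K)r\ge(W^{-1}-K)r=h\ge0$, and $(U^{-1}-K)^{-1}$ has non-negative entries. Thus $h^\top(U^{-1}-K)^{-1}h\le h^\top r\le2M$. Since $\frac14+\ln2+1<2$,
\begin{equation}\label{eq:upper}
\int e^{D^*_\la(t)/2}\,\dd\nu\le e^{F+2M}\det(I-UK)^{-1/2}.
\end{equation}
In particular, $\nu$ is finite.

\emph{Step 3: the lower bound.} Splitting $W^{1/2}KW^{1/2}$ into its positive and negative spectral parts and using \eqref{eq:spec}, we write
\[
K=K_+-K_-,\qquad0\preceq K_\pm\preceq W^{-1},\qquad K_-WK_+=0.
\]
For $\tau\in\IR^M$, let $\langle\cdot\rangle_\tau$ be the expectation under the probability measure proportional to $\prod_\mu e^{(\theta_\mu+\tau_\mu)s_\mu}\pi^*_\mu(\dd s_\mu)$. Below, $D^*_\mu$, $\Lambda_\mu^*$, and their derivatives are evaluated at $\theta_\mu+\tau_\mu$.

Let $\tau\sim\cN(0,K_+)$, so that $e^{\xi^\top K_+\xi/2}=\IE e^{\tau^\top\xi}$. From \eqref{eq:shift} and \eqref{eq:tangent},
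\[
e^{-F}|\nu|=\IE\Big[\exp\Big(\tfrac12\tau^\top W\tau-\sum_\mu D^*_\mu\Big)\big\langle e^{-h^\top\xi-\xi^\top K_-\xi/2}\big\rangle_\tau\Big].
\]
Under $\langle\cdot\rangle_\tau$, the $\xi_\mu$ are independent, with means $\Lambda^{*\prime}_\mu-r_\mu=w_\mu\tau_\mu-D^{*\prime}_\mu$ and variances $\Lambda^{*\prime\prime}_\mu$. Almost surely $\tau$ lies in the range of $K_+$, and then $K_-W\tau=0$. With \eqref{eq:smooth}, this gives
\[
\langle\xi^\top K_-\xi\rangle_\tau\le\sum_\mu\frac{(D^{*\prime}_\mu)^2+\Lambda^{*\prime\prime}_\mu}{w_\mu}\le\sum_\mu\Big(2D^*_\mu+\frac{\Lambda^{*\prime\prime}_\mu}{w_\mu}\Big).
\]
By Jensen's inequality and $W\succeq U$,
\begin{equation}\label{eq:jensen}
e^{-F}|\nu|\ge\IE\exp\Big(\tfrac12\tau^\top U\tau-\sum_\mu\Xi_\mu\Big),\qquad\Xi_\mu\coloneqq2D^*_\mu+\frac{\Lambda^{*\prime\prime}_\mu}{2w_\mu}+h_\mu(\Lambda^{*\prime}_\mu-r_\mu).
\end{equation}
We tilt the law of $\tau$ by $e^{\tau^\top U\tau/2}$. The normalising constant is $\det(I-UK_+)^{-1/2}$. It is at least $\det(I-UK)^{-1/2}$, because
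\[
0\prec I-U^{1/2}K_+U^{1/2}\preceq I-U^{1/2}KU^{1/2}.
\]
The tilted law is centred normal with covariance $\Sigma=K_+^{1/2}(I-K_+^{1/2}UK_+^{1/2})^{-1}K_+^{1/2}$. From $K_+\preceq W^{-1}$, we get
\[
I-K_+^{1/2}UK_+^{1/2}\succeq K_+^{1/2}(W-U)K_+^{1/2},
\]
and hence $\Sigma\preceq(W-U)^{-1}$. So $\tau_\mu$ has variance at most $1/k_\mu$ under the tilted law. By \eqref{eq:three} and $h_\mu\ge0$, the tilted mean of $\Xi_\mu$ is at most $81$. A second use of Jensen's inequality in \eqref{eq:jensen} yields
\[
|\nu|\ge e^{F-81M}\det(I-UK)^{-1/2}.
\]
Dividing \eqref{eq:upper} by this bound completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:red}}

\begin{proof}[Proof of Theorem \ref{thm:red}]
We compare $\nu_{\la-1}$ with $\nu_\la$. By Lemma \ref{lem:field}, their joint measures of $s_{-\la}$ and the field $t$ of group $\la$ are $e^{\tilde\Lambda_\la(t)}\kappa$ and $e^{\Lambda_\la(t)}\kappa$, with the same $\kappa$. The logarithm of the density of the second with respect to the first is
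\[
\Delta_\la\coloneqq\Lambda_\la-\tilde\Lambda_\la=\tilde D_\la-D_\la.
\]
If $N_\la\le L$, then $\Delta_\la=0$. Otherwise, $L_\la=L$, and Lemma \ref{lem:dq} shows that both $D_\la$ and $\tilde D_\la$ are within $3Q_\la^{3/2}/\sqrt L$ of $Q_\la/2$. It also shows $d\ge\min\{q,1\}/4$. Thus
\begin{equation}\label{eq:Delta}
|\Delta_\la|\le6Q_\la^{3/2}/\sqrt L,\qquad\min\{Q_\la,L\}\le4D^*_\la,
\end{equation}
and it follows that
\[
\min\{1,|\Delta_\la|\}\le6\min\{Q_\la,L\}^{3/2}/\sqrt L\le48(D^*_\la)^{3/2}/\sqrt L.
\]
Proposition \ref{prop:conc} gives $\IP(D^*_\la(t)>166M+x)\le e^{-x/2}$ under each of the two normalised hybrid measures. So under both, $\min\{1,|\Delta_\la(t)|\}$ has mean at most $C_1M^{3/2}/\sqrt L$, for an absolute constant $C_1$. With $C_0\coloneqq2C_1$, this bound equals $\delta/(2M)$.

By Lemma \ref{lem:overlap},
\begin{equation}\label{eq:mass}
\big|\ln|\nu_\la|-\ln|\nu_{\la-1}|\big|\le\delta/M.
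\end{equation}
Summing over $\la$ and using \eqref{eq:nu0} proves statement 1.

By the same lemma, the two normalised laws of $(s_{-\la},t)$ are within $\delta/M$ in total variation. Under $\nu_\la$, the conditional law of $s_\la$ given $(s_{-\la},t)$ is that of a sum of $N_\la$ independent votes with mean $\tanh t$. Hence the update of group $\la$ takes $\nu_{\la-1}/|\nu_{\la-1}|$ to a law within $\delta/M$ of $\nu_\la/|\nu_\la|$. Markov kernels do not increase total variation distances, so statement 2 follows by induction on $\la$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
We first describe the algorithms in exact arithmetic. Both start by computing the working point of Proposition \ref{prop:wp}.

1. Choose $L=\lceil9C_0^2M^5/\eps^2\rceil$. The reduced model is a ferromagnetic Ising model on at most $ML$ spins, its diagonal terms contributing a known factor. We approximate $\ln Z_{K',\bL}$ up to $\eps/3$ by Theorem \ref{thm:JS}, and insert the result into the formula of Theorem \ref{thm:red}.

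2. To obtain a logarithmic dependence on $1/\eps$, we add a rejection step. Let $\eps'\coloneqq\eps/100$ and $x\coloneqq8(83M+\ln(M/\eps'))$. Choose
\[
L\coloneqq\big\lceil\max\{36M^2x^3,\,C_0^2M^5\}\big\rceil.
\]
By \eqref{eq:Delta}, $\Delta_\la(t)>1/M$ implies $Q_\la(t)>x$, and then $D_\la(t)\ge x/4$. By Proposition \ref{prop:conc}, this event has probability at most $\eps'/M$ under $\nu_\la/|\nu_\la|$.

We run Algorithm \ref{alg:lift}. After drawing the field $t$ of group $\la$, we continue with probability $\min\{1,e^{\Delta_\la(t)-1/M}\}$ and abandon the run otherwise. Let $\mathsf P_\la$ and $\mathsf P_\la^\circ$ be the kernel of the update of group $\la$, weighted by $e^{\Delta_\la(t)}$ and by $\min\{e^{\Delta_\la(t)},e^{1/M}\}$, respectively. Lemma \ref{lem:field} gives $\nu_{\la-1}\mathsf P_\la=\nu_\la$. The sub-probability law of the output of a completed run is $\nu^\circ/(e|\nu_0|)$, where $\nu^\circ\coloneqq\nu_0\mathsf P_1^\circ\cdots\mathsf P_M^\circ$. Telescoping gives
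\[
\nu_M-\nu^\circ=\sum_{\la=1}^M\nu_{\la-1}(\mathsf P_\la-\mathsf P_\la^\circ)\mathsf P_{\la+1}^\circ\cdots\mathsf P_M^\circ.
\]
Each term is a non-negative measure of mass at most $e|\nu_\la|\eps'/M$. By \eqref{eq:mass}, the masses of any two hybrid measures differ by a factor of at most $e$. So $|\nu_M-\nu^\circ|\le e^2\eps'|\nu_M|$. A run is therefore completed with probability at least $e^{-2}(1-e^2\eps')>1/10$, and in that case its output is within $e^2\eps'$ of the law of $S$. We make $O(\ln(1/\eps))$ runs and return the first completed one. In each run, $S'$ is drawn by Theorem \ref{thm:JS} with error a small multiple of $\eps^2$, and the updates use Theorem \ref{thm:binom}.

It remains to account for rounding. For our working point, $\theta_\la$ and $1/\theta_\la$ are at most $2^{\mathrm{poly}(\ell)}$. From $v_\la\ge0$, we get $L_\la\rho_\la\le N_\la$. As $\psi(x)/x$ is increasing, $\psi'\ge\psi(\theta_\la)/\theta_\la$ on $[\theta_\la,\infty)$, so $\rho_\la$ can be found by bisection. Moreover, $\|V^{1/2}KV^{1/2}\|\le1-1/N$. Thus all constants in Definition \ref{def:red} and Algorithm \ref{alg:lift}, as well as $\ln\det(I-VK)$, are bounded by $2^{\mathrm{poly}(\ell)}$ and can be computed to any number of places in polynomial time.

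Changing the entries of $K'$ by at most $\gamma$ changes $\ln Z_{K',\bL}$ and all log-probabilities by at most $N^2\gamma$. Changing $t$ by $\gamma$ changes the law of the sum of the votes by at most $N\gamma$ in total variation. Also, $|\Delta_\la'(t)|\le N(2+|t|)$. Hence we may truncate the standard normal variables at a level polynomial in $\ell$ and $\ln(1/\eps)$, and round all numbers to polynomially many places, at a total cost of at most $\eps/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

\begin{proof}[Proof of Theorem \ref{thm:est}]
1. Let $f^*\coloneqq\min_\Theta f$. The function $f$ is $N^2$-Lipschitz in the maximum norm. So $\Theta$ contains a cube $\mathcal C$ of side $\eps/(4N^2)$ on which $f\le f^*+\eps/4$.

We run the ellipsoid method (Theorem \ref{thm:ell}), starting from a ball concentric with $\Theta$ and containing it. A centre outside $\Theta$ is cut off by a violated constraint. At a centre $K_0\in\Theta$, we draw $m$ independent copies of $S$ from $\IP_{K_0,\bN}$, and let $T_0$ be the average of $SS^\top$ over these copies. If $T_0=T$, we stop. Otherwise, we keep the half-space
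\[
\{K_1:\langle K_1-K_0,T_0-T\rangle\le0\}.
\]
Suppose $f(K_0)>f^*+\eps/2$, and let $K_1$ be a vertex of $\mathcal C$. Markov's inequality gives
\[
\IP\big(\langle K_1-K_0,T_0-T\rangle\ge0\big)\le\Big(\IE_{K_0,\bN}\,e^{\langle K_1-K_0,SS^\top-T\rangle/2}\Big)^m=e^{m(f(K_1)-f(K_0))}\le e^{-m\eps/4}.
\]
Except with probability $2^pe^{-m\eps/4}$, we thus do not stop, and we keep all of $\mathcal C$.

After $j_0=O(p^2\ln(2pBN/\eps))$ steps, the ellipsoid has a smaller volume than $\mathcal C$. Choose $m=\lceil4(p+\ln(3j_0/\eta))/\eps\rceil$. With probability at least $1-\eta/3$, one of the visited centres in $\Theta$ then satisfies $f\le f^*+\eps/2$. Using the sampler of Theorem \ref{thm:alg} with error $\eta/(3mj_0)$ adds at most $\eta/3$ to the failure probability. Finally, we evaluate $f$ up to $\eps/4$ at all these centres by Theorem \ref{thm:alg}, taking medians of independent runs to make the total failure probability at most $\eta/3$. We return the centre with the smallest computed value.

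2. Round $\hat K$ to a point $K^\circ$ of the grid of mesh $1/(nN^2)$ in $\Theta$. This changes each log-probability by at most $1/n$, and so it changes the measure by at most $1/n$ in total variation. If the algorithm succeeds, the likelihood of the sample under $K^\circ$ is at least $e^{-2}$ times its likelihood under $K$.

Consider a fixed grid point $K_1$ with $\TV(\IP_{K_1,\bN},\IP_{K,\bN})\ge y$. The standard bound on the Hellinger affinity gives
\[
\sum_x\sqrt{\IP_{K_1,\bN}(x)\,\IP_{K,\bN}(x)}\le\sqrt{1-y^2}\le e^{-y^2/2}.
\]
By Markov's inequality for the square root of the likelihood ratio, this ratio is at least $e^{-2}$ with probability at most $e^{1-ny^2/2}$. A union bound over the $(nN^2B+1)^p$ grid points proves the claim.

3. The range of $S$ is a product of sets with at least three elements, so no non-zero quadratic form is constant on it. The exponential family is therefore minimal. It is identifiable, and statement 2 together with the compactness of $\Theta$ gives consistency. The Hessian of $f$ is the Fisher information. It does not depend on the sample, and it is uniformly positive definite on $\Theta$. With probability at least $1-1/n$, $\hat K$ is hence within $O(1/n)$ of the exact maximum likelihood estimator, with a constant depending on $\bN$ and $\Theta$. The limit law follows from Theorem \ref{thm:mle} and Slutsky's theorem.
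\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}

We discard any vectors $b_i=0$. We first find a point around which to expand the density of $\varphi_b$.

\begin{lem}\label{lem:gstar}
There is a $g^*\in\IR^M$ such that all $\theta_i\coloneqq\langle b_i,g^*\rangle$ are non-negative, and $A\coloneqq I-\sum_iw(\theta_i)b_ib_i^\top$ satisfies $A\succeq0$ and $Ag^*=0$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:eta} to $N$ groups of size one with $K_{ij}=\langle b_i,b_j\rangle$, and let $\eta\to0$. Since $0<h_i\le\theta_i$, we have $h_i\tanh h_i\le\eta$, so $h\to0$. Hence $\theta=Kr+h$ is bounded. A subsequential limit satisfies $\theta\ge0$ and $\theta_i=\sum_jK_{ij}\tanh\theta_j$. It also satisfies \eqref{eq:spec} by continuity. Set $g^*\coloneqq\sum_jb_j\tanh\theta_j$. Then $\langle b_i,g^*\rangle=\theta_i$ and $Ag^*=0$. The matrices $\sum_iw(\theta_i)b_ib_i^\top$ and $W^{1/2}KW^{1/2}$ have the same non-zero eigenvalues, so $A\succeq0$.
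\end{proof}

The density of $\varphi_b$ is proportional to $e^{-H}$, where
\[
H(g)\coloneqq\tfrac12g^\top Ag+\sum_id_{\theta_i}(\langle b_i,g\rangle).
\]
We set $a_i\coloneqq a(\theta_i)$ and
\begin{equation}\label{eq:qi}
q_i(g)\coloneqq q_{\theta_i}(\langle b_i,g\rangle)=\big\langle a_ib_ib_i^\top,\,gg^\top-g^*g^{*\top}\big\rangle^2,\qquad Q\coloneqq\sum_iq_i,\qquad P(g)\coloneqq g^\top Ag+Q(g).
\end{equation}
The next lemma takes the place of Proposition \ref{prop:conc}.

\begin{lem}\label{lem:vol}
Let $H^*$ be a measurable function with $\frac13\sqrt P-1\le H^*\le2P$. Then $e^{-H^*}$ is integrable. Under the probability density proportional to it,
\[
\IE\,e^{\sqrt P/6}\le(CM)^{5M}.
\]
\end{lem}

\begin{proof}
For $\tau\in\IR^M$, write $\tau_i\coloneqq\langle b_i,\tau\rangle$ and
\[
\|\tau\|\coloneqq(\tau^\top A\tau)^{1/2}+\Big(\sum_ia_i^2\theta_i^2\tau_i^2\Big)^{1/2}+\Big(\sum_ia_i^2\tau_i^4\Big)^{1/4}.
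\]
This is a norm, because $|\tau|^2=\tau^\top A\tau+\sum_iw(\theta_i)\tau_i^2$. We have
\[
P(g^*+\tau)=\tau^\top A\tau+\sum_ia_i^2(2\theta_i\tau_i+\tau_i^2)^2.
\]
So $\{P\le1\}$ contains the ball of radius $1/2$ around $g^*$.

Given $A$ and $g^*$, both $P$ and the norm depend only on the tensor $\sum_ia_i^2b_i^{\otimes4}$. By Theorem \ref{thm:cara}, we may rewrite all the sums as sums over the same set of at most $M^4$ indices, with the same positive weights. The corresponding hyperplanes $b_i^\perp$ divide $\IR^M$ into at most $(M^4+1)^M$ closed cones.

Let $x\ge1$, and let $g,g'\in\{P\le x^2\}$ lie in one cone. For the selected indices, $t_i=\langle b_i,g\rangle$ and $t_i'=\langle b_i,g'\rangle$ have the same sign, so
\[
|t_i-t_i'|\le\big||t_i|-\theta_i\big|+\big||t_i'|-\theta_i\big|.
\]
Both $\theta_i\big||t_i|-\theta_i\big|$ and $(|t_i|-\theta_i)^2$ are at most $|t_i^2-\theta_i^2|$. Minkowski's inequality gives $\|g-g'\|\le2x+2x+2\sqrt x\le6x$. Therefore,
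\[
\vol\{P\le x^2\}\le(24M^4x)^M\vol\{P\le1\}<\infty.
\]
This proves integrability. As $\int e^{-H^*}\ge e^{-2}\vol\{P\le1\}$,
\[
\IE\,e^{\sqrt P/6}\le e^3\sum_{j\ge1}(24M^4j)^Me^{-(j-1)/6}\le(CM)^{5M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Let $m\coloneqq2M^4$, and let $L\ge2m$ be an integer to be chosen later.

\emph{Step 1: heavy and light voters.} Regard $y_i\coloneqq a_ib_ib_i^\top$ as a vector in $\IR^{M^2}$. Let $s_i\coloneqq y_i^\top(\sum_jy_jy_j^\top)^+y_i$, where $+$ denotes the pseudo-inverse. Then $\sum_is_i\le M^2$. By \eqref{eq:qi} and the Cauchy-Schwarz inequality, $q_i\le s_iQ$. We call $i$ \emph{heavy} if $s_i>1/L$, and \emph{light} otherwise. There are at most $M^2L$ heavy voters, and we keep all of them.

\emph{Step 2: replacing the light voters.} By Theorem \ref{thm:cara}, there are a set $\mathcal I$ of at most $m$ light voters and real numbers $n_i>0$ with
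\[
\sum_{i\text{ light}}\big(w(\theta_i)b_ib_i^\top,\;a_i^2b_i^{\otimes4}\big)=\sum_{i\in\mathcal I}n_i\big(w(\theta_i)b_ib_i^\top,\;a_i^2b_i^{\otimes4}\big).
\]
In particular, $\sum_{i\text{ light}}q_i=\sum_{i\in\mathcal I}n_iq_i$. For $i\in\mathcal I$, set $l_i\coloneqq\min\{\lfloor n_i\rfloor,L\}$. If $l_i\ge1$, take $\rho_i$ and $v_i$ from Lemma \ref{lem:shrink} applied to $(n_i,l_i,\theta_i)$, and create $l_i$ new voters with vector $\rho_ib_i$. If $l_i=0$, create none and set $v_i\coloneqq n_iw(\theta_i)$.

Let $(\tilde b_j)$ list the vectors of the heavy and the new voters. The list has at most $3M^4L$ members. With $\tilde\theta_j\coloneqq\langle\tilde b_j,g^*\rangle$ and $V\coloneqq\sum_{i\in\mathcal I}v_ib_ib_i^\top\succeq0$, the construction gives
\begin{equation}\label{eq:IV}
I-V=A+\sum_jw(\tilde\theta_j)\tilde b_j\tilde b_j^\top.
\end{equation}
Consequently,
\[
\tilde H(g)\coloneqq\tfrac12g^\top Ag+\sum_jd_{\tilde\theta_j}(\langle\tilde b_j,g\rangle)=\mathrm{const}+\tfrac12g^\top(I-V)g-\sum_j\ln\cosh\langle\tilde b_j,g\rangle.
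\]

\emph{Step 3: comparison.} Let $\tilde q_j(g)\coloneqq q_{\tilde\theta_j}(\langle\tilde b_j,g\rangle)$. A new voter of type $i$ has $\tilde q_j=n_iq_i/l_i$. This is at most $2Q/L$: if $l_i=L$, we use $n_iq_i\le Q$, and otherwise we use $n_i/l_i\le2$. The types with $l_i=0$ have $n_iq_i\le Q/L$. Hence
\[
Q/2\le(1-m/L)Q\le\sum_j\tilde q_j\le Q.
\]
By Lemma \ref{lem:dq}, any finite sum of terms $d$ lies between $\frac12\big((\sum q)^{1/2}-1\big)$ and $2\sum q$. It follows that both $H$ and $\tilde H$ satisfy the hypothesis of Lemma \ref{lem:vol}. The heavy terms cancel in $H-\tilde H$, and the last estimate of Lemma \ref{lem:dq} gives
\[
|H-\tilde H|\le\frac{3(1+\sqrt2)\,Q^{3/2}}{\sqrt L}+\frac{mQ}{2L}.
\]
By Lemma \ref{lem:vol}, under either normalised density the mean of the right hand side is at most
\[
C\,\frac{(M\ln2M)^3}{\sqrt L}+C\,\frac{M^4(M\ln2M)^2}{L}.
\]
This is at most $\eps$ for $L=\lceil CM^7/\eps^2\rceil$ with $C$ large enough. By Lemma \ref{lem:overlap}, the law with density proportional to $e^{-\tilde H}$ is within $\eps$ of $\varphi_b$.

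\emph{Step 4: the new model is ferromagnetic.} By \eqref{eq:IV}, $I-V\succeq0$. A vector in its kernel is orthogonal to all $\tilde b_j$, so $\tilde H$ is constant in that direction. As $e^{-\tilde H}$ is integrable, the kernel is trivial. Set $\Gamma\coloneqq(I-V)^{-1/2}$ and $b_j'\coloneqq\Gamma\tilde b_j$. The image of $\varphi_{b'}$ under $\Gamma$ has density proportional to $e^{-\tilde H}$. Finally,
\[
\langle b_j',b_k'\rangle=\sum_{n\ge0}\tilde b_j^\top V^n\tilde b_k\ge0,
\]
since each term is a non-negative combination of products of the original inner products.
\end{proof}

\section{Optimal Weights in a Two-Tier Voting System}\label{sec:weights}

Suppose that each group sends one delegate to a council, and that the delegate follows the majority of the group. The delegates' weights are to be chosen so that the weighted council vote is close to the overall margin $\bar S\coloneqq\sum_\la S_\la$. Criteria of this kind go back to \cite{FM}.

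\begin{defn}
Let $\chi_\la\coloneqq1$ if $S_\la>0$, and $\chi_\la\coloneqq-1$ otherwise. The \emph{democracy deficit} of the weights $\omega\in\IR^M$ is $\mathcal D(\omega)\coloneqq\IE_{K,\bN}(\bar S-\omega^\top\chi)^2$.
\end{defn}

Asymptotic formulas for the minimiser are given in \cite{BNT} for independent groups and in \cite{KT2} for certain interacting groups. With interactions, the unconstrained minimiser can have negative entries \cite{KT2}. We minimise over non-negative weights, for a finite population in any regime.

\begin{thm}
Given a rational coupling matrix $K$, group sizes $\bN$ in binary, and $\eps\in(0,1]$, a randomised algorithm finds weights $\hat\omega\ge0$ such that, with probability at least $3/4$,
\[
\mathcal D(\hat\omega)\le\min_{\omega\ge0}\mathcal D(\omega)+\eps\,\IE_{K,\bN}\bar S^2.
\]
Its running time is polynomial in $\ell$ and $1/\eps$.
\end{thm}

\begin{proof}
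Let $\sigma^2\coloneqq\IE\bar S^2$, $Y\coloneqq\IE\chi\chi^\top$, and $y\coloneqq\IE\bar S\chi$. Then $\mathcal D=\sigma^2+\mathcal E$ with $\mathcal E(\omega)\coloneqq\omega^\top Y\omega-2y^\top\omega$. In a ferromagnet, increasing functions of the spins are non-negatively correlated (the FKG inequality, see \cite{FV}). Hence $1\le\sigma\le N$. By symmetry, $\IE\chi_\la\le0$, so $Y_{\la\mu}\ge\IE\chi_\la\,\IE\chi_\mu\ge0$. Thus $\omega^\top Y\omega\ge|\omega|^2$ for $\omega\ge0$.

Let $\gamma\coloneqq\eps/(320M^2)$. We draw $m=\lceil16M^2/\gamma^2\rceil$ samples by Theorem \ref{thm:alg}, each with error $1/(8m)$. By Chebyshev's inequality, with probability at least $3/4$ the empirical versions of $Y$ and $y$ have entrywise errors at most $\gamma$ and $\gamma\sigma$. Assume this, and let $\hat{\mathcal E}$ be the empirical version of $\mathcal E$.

Since $|y_\la|\le\sigma$, any $\omega\ge0$ with $\mathcal E(\omega)\le0$ or $\hat{\mathcal E}(\omega)\le0$ has $|\omega|\le8\sigma\sqrt M$. For such $\omega$,
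\[
|\hat{\mathcal E}(\omega)-\mathcal E(\omega)|\le80\gamma M^2\sigma^2=\eps\sigma^2/4.
\]
We minimise the convex function $\hat{\mathcal E}$ over $[0,8MN]^M$ up to $\eps/2$ by Theorem \ref{thm:ell}. Let $\hat\omega$ be the result, or $0$ if the result has a positive value of $\hat{\mathcal E}$. Applying the last display to $\hat\omega$ and to a minimiser of $\mathcal E$ over $\omega\ge0$ proves the claim.
\end{proof}

\appendix
\section*{Appendix}

We collect two elementary lemmas and the results from the literature that were used above.

\begin{lem}\label{lem:gauss}
Let $K$ be symmetric and $V\succeq0$ with $V^{1/2}KV^{1/2}\prec I$. For all $m\in\IR^M$,
\[
e^{s^\top Ks/2}\,\cN(m,V)(\dd s)=\frac{\exp\big(\frac12m^\top K(I-VK)^{-1}m\big)}{\sqrt{\det(I-VK)}}\;\cN\big((I-VK)^{-1}m,\,(I-VK)^{-1}V\big)(\dd s).
\]
\end{lem}

\begin{proof}
Write $s=m+V^{1/2}g$ with $g$ standard normal, and complete the square in $g$.
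\end{proof}

\begin{lem}\label{lem:overlap}
Let $\tilde\nu$ and $\nu=e^\Delta\tilde\nu$ be finite non-zero measures. Suppose $\min\{1,|\Delta|\}$ has mean at most $\eps\le1/2$ under both $\nu/|\nu|$ and $\tilde\nu/|\tilde\nu|$. Then
\[
\big|\ln|\nu|-\ln|\tilde\nu|\big|\le2\eps,\qquad\TV\big(\nu/|\nu|,\tilde\nu/|\tilde\nu|\big)\le\eps.
\]
\end{lem}

\begin{proof}
Since $1-e^{-|\Delta|}\le\min\{1,|\Delta|\}$, the measure $\min\{\nu,\tilde\nu\}$ has mass at least $(1-\eps)\max\{|\nu|,|\tilde\nu|\}$. So the ratio of the smaller mass to the larger one is at least $1-\eps\ge e^{-2\eps}$. Both normalised measures dominate $\min\{\nu,\tilde\nu\}/\max\{|\nu|,|\tilde\nu|\}$, which gives the second claim.
\end{proof}

\begin{thm}[Jerrum and Sinclair]\label{thm:JS}
Consider a zero-field Ising model given by the list of its spins and their rational non-negative couplings. The logarithm of its partition function can be approximated up to $\eps$, with probability at least $3/4$, in time polynomial in the length of the list and $1/\eps$. The model can be sampled up to total variation distance $\eps$ in time polynomial in the length of the list and $\ln(1/\eps)$.
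\end{thm}

The first statement is the main result of \cite{JS}, and a sampler was first derived from it in \cite{RW}. For the stated dependence on $\eps$, one runs the subgraphs-world generator of \cite{JS} with odd-vertex weight equal to the inverse number of spins. It returns an even subgraph with probability bounded away from zero. The even subgraph is converted exactly into a random cluster configuration, and then into spins; see \cite{GJ} and, for unequal couplings, \cite{FGW}.

\begin{thm}[Binomial Sampling, \cite{De,FT}]\label{thm:binom}
A binomial distribution with $n$ trials and rational success probability can be sampled up to total variation distance $\eps$ in time polynomial in $\ln n$, $\ln(1/\eps)$, and the number of digits of the success probability.
\end{thm}

\begin{thm}[Ellipsoid Method, Chapters 3 and 4 of \cite{GLS}]\label{thm:ell}
\leavevmode
\begin{enumerate}
\item Given an ellipsoid in $\IR^p$ and a half-space with the centre on its boundary, one step of the method encloses their intersection in an ellipsoid of at most $e^{-1/(5p)}$ times the volume. Starting from a ball, it suffices to work with a number of digits polynomial in the length of the data and the number of steps.
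\item Let a continuous convex function on a rational box be bounded in absolute value by $2^j$ and computable to any number of places in polynomial time. Then it can be minimised up to an additive error $2^{-j}$ in time polynomial in $j$ and the length of the data.
\end{enumerate}
\end{thm}

\begin{thm}[Carath\'eodory]\label{thm:cara}
A finite sum of vectors in a real vector space of dimension $m$ is a linear combination, with positive coefficients, of at most $m$ of these vectors.
\end{thm}

\begin{thm}[Section 4.2 of \cite{vdV}]\label{thm:mle}
In a minimal exponential family on a finite set, the maximum likelihood estimator $\hat\vartheta_n$ from $n$ i.i.d.\ observations exists with probability tending to one. If $\vartheta$ is the true natural parameter, then $\sqrt n(\hat\vartheta_n-\vartheta)$ converges in distribution to the centred normal law whose covariance is the inverse Fisher information.
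\end{thm}

\end{document}
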